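# Active Covering without Distributional Assumptions via Threshold Averaging

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In active covering, a learner must query every positive example of an unlabeled data set while querying few negative ones. Known nonparametric guarantees need a regular density and a thick positive support with a small boundary. We characterize when all such assumptions can be dropped. Suppose that the positives are the examples whose unknown score, from a class $\mathcal G$, reaches an unknown threshold, and average the cost over the threshold. We prove that the excess cost is sublinear on *every* data set if and only if one combinatorial parameter of $\mathcal G$, its *needle number*, is finite at every scale (Theorem 3). If this number grows like $\delta^{-q}$, the cost is $\tilde O(n^{1-1/(q^2+q+1)})$, and this exponent is the best possible for every $q\ge1$ (Theorem 4). For Lipschitz scores in $D$ dimensions the optimal cost is $\tilde\Theta(n^{1-1/(D(D+1))})$ (Theorem 5). For sufficiently smooth scores and $D\ge3$, the cost falls polynomially below the rate $n^{(D-1)/D}$ of earlier work, for every distribution and almost every threshold.

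## CCS CONCEPTS

• **Theory of computation** → **Active learning**; *Sample complexity and generalization bounds*.

## KEYWORDS

Active Covering, Active Learning, Smoothed Analysis.

## 1 INTRODUCTION

A bank that investigates transactions wants to find all of the fraud, and a clinic that screens patients wants to find all of the sick. In both cases a test with a negative outcome is wasted effort. Active covering asks how small this waste can be when no positive example may be missed.

Jiang and Rostamizadeh [11] introduced the problem. For $n$ i.i.d. examples in $\mathbb R^D$, they obtained excess cost $\tilde O(n^{(D-1)/D})$ under global bounds on the densities. Bateni, Esfandiari, HosseinGhorban and Montaseri [2] obtained the same rate with a density-adjusted distance, under three assumptions:

- The positive support has finitely many components, and positives make up a constant fraction of each small ball centered in it.
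- The density changes by a bounded factor within each small ball.
- The boundary of the positive support is small.

They ask whether the second assumption can be avoided. They regard a condition like the first as necessary, because an isolated positive can be found only by exhaustive search. Yet their own measurements reveal nearly isolated positives in all four of their image data sets [2, Table 4].

We remove all three assumptions by using a different feature of the applications. A positive label often means that a hidden quantity, such as a risk or a viral load, reaches a cutoff. The cutoff is not chosen to defeat the learner. Isolated positives still occur at some cutoffs, but we show that the cutoffs at which they are expensive are rare, whatever the data set.

Our learner has two steps. A pruning step finds every positive whose score exceeds the threshold by at least $\delta$. This typically leaves about $\delta n$ positives, and missing any one of them may cost $\Omega(n)$ queries. To catch them, the learner queries one random superset of the known positives, drawn with an exponential penalty on its size. The probability that this superset misses a positive is at most the increment of a monotone potential between two nearby thresholds. These increments telescope when we average over the threshold.

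### 1.1 Problem Setting

Let $\mathcal G$ be a nonempty class of *scores* $g:\mathcal X\to[0,1]$ on an arbitrary set $\mathcal X$. A data set $X$ consists of $n$ arbitrary examples from $\mathcal X$, with repetitions allowed. For $g\in\mathcal G$ and $t\in\mathbb R$, the positive examples are

$$X_t=\{x\in X: g(x)\ge t\}.$$

The learner knows $\mathcal G$ and $X$, but neither $g$ nor $t$. It queries the examples in an adaptive, possibly random, order. A query reveals only the binary label.

**Definition 1 (Excess Query Cost).** *Let $C_A(t)$ be the number of negative examples that learner $A$ queries before its last positive query, with $C_A(t)=0$ if $X_t=\emptyset$. The average cost of $A$ and the minimax cost of $\mathcal G$ are*

$$\bar C_A=\int_0^1\mathbb E[C_A(t)]\,dt,\qquad R_n(\mathcal G)=\sup_{|X|\le n}\ \inf_A\ \sup_{g\in\mathcal G}\ \bar C_A .$$

For i.i.d. data, $\mathbb E[C_A(t)]$ is the expected excess cost of [2, 11] with positive region $\{g\ge t\}$. If an adversary's threshold is perturbed uniformly within a subinterval of $[0,1]$ of length $\sigma$, the expected cost is at most $\bar C_A/\sigma$. The examples and the score are never perturbed.

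**Definition 2 (Needle Number).** *For $\delta>0$, a point $x$ **$\delta$-beats** a set $T$ if some $g\in\mathcal G$ has $g(x)\ge g(y)+\delta$ for all $y\in T$. A finite set $S\subseteq\mathcal X$ is a **$\delta$-needle set** if every $x\in S$ $\delta$-beats $S\setminus\{x\}$. The needle number $N(\delta)$ is the supremum of the sizes of $\delta$-needle sets.*

For example, nondecreasing scores on the line have $N(\delta)=1$. The scores $(1+\langle w,x\rangle)/2$, with $w$ and $x$ in the unit ball of $\ell_2$, have $N(1/2)=\infty$, as an orthonormal sequence shows.

We write $H(\epsilon)$ for the logarithm of the $\epsilon$-covering number of $\mathcal G$ in the supremum norm. For $\beta>0$ and $k=\lceil\beta\rceil-1$, the Hölder class $\mathcal G_\beta$ consists of the restrictions to $[0,1]^D$ of functions $g:\mathbb R^D\to[0,1]$ whose partial derivatives of order at most $k$ are bounded by $1$ in absolute value, and whose partial derivatives of order $k$ are $(\beta-k)$-Hölder with constant $1$. Thus $\mathcal G_1$ is the Lipschitz class. Hidden constants depend only on the class unless stated otherwise, and tildes hide logarithmic factors.

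### 1.2 Our Contributions

Our first result identifies the classes that need no assumption on the data. We prove it in Section 2.

**Theorem 3.** *If $N(\delta)<\infty$ for every $\delta>0$, then $R_n(\mathcal G)=o(n)$. Otherwise $R_n(\mathcal G)=\Theta(n)$. Moreover, $R_n(\mathcal G)=O(n^{1-\kappa})$ for some $\kappa>0$ if and only if $N(\delta)=O(\delta^{-q})$ for some $q>0$.*

Our second result gives the optimal relation between these exponents. The upper bounds are in Section 3 and the lower bound is in Section 6.

**Theorem 4.** *Suppose that $N(\delta)=O(\delta^{-q})$, where $q>0$. Then*

$$R_n(\mathcal G)=\tilde O\Big(n^{1-\frac1{q^2+q+1}}\Big).$$

*If also $H(\epsilon)=\tilde O(\epsilon^{-p})$, where $0\le p\le q$, then*

$$R_n(\mathcal G)=\tilde O\Big(n^{1-\frac1{pq+q+1}}\Big).$$

*For all $q\ge1$ and $0\le p\le q$, some class satisfies both hypotheses and has $R_n=\Omega(n^{1-1/(pq+q+1)})$.*

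For smooth scores we prove the following in Sections 4 and 6.

**Theorem 5.** *(1) If $0<\beta\le2$ and $D\ge\beta^2$, then*

$$R_n(\mathcal G_\beta)=\tilde\Theta\Big(n^{1-\frac{\beta^2}{D(D+\beta)}}\Big).$$

*(2) If $\beta>2$, then*

$$\Omega\big(n^{1-\frac2D}\big)\le R_n(\mathcal G_\beta)\le\tilde O\Big(n^{1-\frac{2}{D+2+D^2/\beta}}\Big).$$

These bounds transfer to the i.i.d. setting of [2, 11], with a fixed threshold. The proof is in Appendix A.

**Corollary 6.** *For every $\mathcal G$ there is a learner $A$ with the following property. For every distribution $\mathcal P$ on $\mathcal X$, every $g\in\mathcal G$ and almost every $t\in[0,1]$, its cost on $n$ i.i.d. examples satisfies $\mathbb E[C_A(t)]=O((R_n(\mathcal G)+1)\log^3n)$. The constant may depend on $\mathcal P$, $g$ and $t$.*

If $D\ge3$ and $\beta>D^2/(D-2)$, the resulting rate is polynomially smaller than $n^{(D-1)/D}$. Its exponent tends to $D/(D+2)$ as $\beta\to\infty$. The distribution need not have a density.

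Section 5 gives a learner that stops without knowing the number of positives. Appendix B gives a deterministic, nearly linear-time learner for Lipschitz scores. It is optimal up to a constant factor for $D\ge2$, and it allows negative labels inside the positive region.

**Remark 7.** *Some averaging is unavoidable. In $\mathcal G_\beta$, every finite set is a $\delta$-needle set for some $\delta>0$, so the worst threshold costs $\Omega(n)$ by Lemma 9. Our results therefore do not imply the guarantees of [2, 11] for one prescribed support. Outside Appendix B, labels are determined by the score, and we bound queries rather than running time.*

### 1.3 Preliminaries

We write $L=\log_2n+2$. Each example lies in $X_{t-a}\setminus X_{t+b}$ for an interval of thresholds of length $a+b$. Hence, for $a,b\ge0$,

$$\int_0^1|X_{t-a}\setminus X_{t+b}|\,dt\le(a+b)n.\tag{1}$$

**Lemma 8.** *Let $z_0,\dots,z_k$ be exchangeable random examples, and fix $Z\subseteq X$. The probability that $z_0$ lies in $Z$ and $\delta$-beats $\{z_1,\dots,z_k\}\cap Z$ is at most $N(\delta)/(k+1)$.*

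*Proof.* Call $i$ a winner if $z_i$ lies in $Z$ and $\delta$-beats $\{z_j:j\ne i\}\cap Z$. The winning examples are distinct points and form a $\delta$-needle set. So there are at most $N(\delta)$ winners, and all indices are equally likely to win. □

**Lemma 9.** *Suppose that a set $S\subseteq X$ contains exactly one positive, chosen uniformly, and that the labels outside $S$ are fixed. Then every learner has expected excess cost at least $(|S|-1)/2$. Consequently,*

$$R_n(\mathcal G)\ge\frac\delta2\big(\min\{n,N(\delta)\}-1\big).\tag{2}$$

*Proof.* Fix the learner's coins, and list $S$ in the order in which it is queried when all of $S$ is negative. If the positive is the $j$-th element, the cost is at least $j-1$. Averaging gives the first claim.

For (2), let $X$ be a $\delta$-needle set of size $\min\{n,N(\delta)\}$, which we may assume is at least $2$. Let $g_x$ witness that $x$ beats the other points. Under $g_x$, the point $x$ is the only positive for all $t\in(g_x(x)-\delta,g_x(x)]\subseteq[0,1]$. Choose $x$ uniformly and apply the first claim. □

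We use one external result, due to Kolmogorov and Tikhomirov [13]: the class $\mathcal G_\beta$ has $H(\epsilon)=O(\epsilon^{-D/\beta})$.

### 1.4 Other Related Work

Active search maximizes the number of positives found within a budget [9]. In auditing, introduced by Sabato, Sarwate and Srebro [15], only negative answers are charged, and the target is chosen in the worst case. Bressan et al. [3] recover clusters exactly under margin conditions. Bachoc, Cesari and Gerchinovitz [1] approximate level sets of Hölder functions from real-valued queries. Such queries show how close a point is to the threshold, which our learner cannot observe.

The needle number is a one-sided, scale-sensitive relative of the star number of Hanneke and Yang [10]. Foster et al. [8] define a different scale-sensitive star number for contextual bandits. Dughmi, Haghifam and Kalayci [7] use a centered star number to analyze the search for a first positive. Lemma 9 is the standard argument behind such lower bounds; see also [5].

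Our pruning step follows the random halving arguments of Clarkson [4] and of Kane et al. [12]. The potential in our second step is the log-partition function of exponential weights [14], which we track along thresholds rather than along rounds. Perturbing an adversary's input is the idea of smoothed analysis [16]. The proof of Lemma 13 adapts Dudley's argument for convex bodies [6], and Lemma 14 uses an elementary case of the level-set estimates in quantitative Sard theory [17].

## 2 SINGLE-PASS LEARNER

We first find the positives that lie well above the threshold.

---

**Algorithm 1** Prune

**Input** Data set $X$ and precision $\delta\in(0,1]$ with $N(\delta)<\infty$.

1. Set $U\leftarrow X$ and $F\leftarrow\emptyset$.
2. While $U\ne\emptyset$, perform the following round:
   - Query $U$ in a uniformly random order, until $2N(\delta)$ negatives are seen or $U$ is exhausted.
   - Add the positives seen to $F$. Let $T$ be the negatives seen in this round.
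   - Delete from $U$ the queried examples and all examples that do not $\delta$-beat $T$.
3. Return $F$.

---

**Lemma 10.** *For every real $t$, Algorithm 1 returns a set with $X_{t+\delta}\subseteq F\subseteq X_t$. It queries at most $2N(\delta)L$ negatives in expectation.*

*Proof.* An example of $X_{t+\delta}$ $\delta$-beats every set of negatives, with the true score as witness. So it leaves $U$ only by being queried.

Write $N=N(\delta)$, and suppose that a round starts with $u$ negatives in $U$. If $u\le2N$, none survives. Otherwise, apply Lemma 8 to the first $2N+1$ negatives in the random order. It shows that a uniformly chosen negative of $U\setminus T$ survives with probability at most $N/(2N+1)<1/2$. Thus at most $n2^{-j}$ negatives remain after $j$ rounds in expectation. The expected number of negative queries is at most $\sum_{j\ge0}\min\{2N,n2^{-j}\}\le2NL$. □

A *prior* is a probability distribution $\pi$ on the subsets of $X$ that gives the set $X$ itself probability at least $1/2$. The learner chooses the prior; it is not an assumption on the labels.

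---

**Algorithm 2** Pass

**Input** Data set $X$, precision $\delta$, penalty $\lambda>0$ and prior $\pi$.

1. Run Algorithm 1 to obtain $F$.
2. Draw a set $B\supseteq F$ with probability proportional to $\pi(B)e^{-\lambda|B|}$.
3. Query all of $B$.

---

We say that the pass *fails* if $B\not\supseteq X_t$. The next lemma is the main tool of the paper.

**Lemma 11.** *Fix $X$, $g$ and the parameters of Algorithm 2.*

*(1) For every $t$ and every $B^*\supseteq X_t$, the expected number of negative queries is at most*

$$2N(\delta)L+|B^*\setminus X_{t+\delta}|+\frac1\lambda\ln\frac1{\pi(B^*)}.$$

*(2) The failure probability $f(t)$ satisfies $\int_0^1f(t)\,dt\le\delta(\lambda n+1)$.*

*Proof.* For $S\subseteq X$, define

$$W(S)=\sum_{B\supseteq S}\pi(B)e^{-\lambda|B|}.$$

This quantity does not increase when $S$ grows, and it lies in $[e^{-\lambda n}/2,1]$.

For (1), note that $B^*\supseteq F$. Therefore

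$$\mathbb E\big[e^{\lambda|B|}\mid F\big]\le\frac1{W(F)}\le\frac{e^{\lambda|B^*|}}{\pi(B^*)}.$$

Jensen's inequality gives $\mathbb E|B|\le|B^*|+\lambda^{-1}\ln(1/\pi(B^*))$. The set $B$ contains at most $|B|-|X_{t+\delta}|$ negatives. Adding the bound of Lemma 10 proves (1).

For (2), let $\phi(t)=-\ln W(X_t)$, which lies in $[0,\lambda n+1]$. Since $X_{t+\delta}\subseteq F\subseteq X_t$,

$$\Pr(B\supseteq X_t\mid F)=\frac{W(X_t)}{W(F)}\ge\frac{W(X_t)}{W(X_{t+\delta})}=e^{-(\phi(t)-\phi(t+\delta))}.$$

Hence $f(t)\le\phi(t)-\phi(t+\delta)$, and

$$\int_0^1f(t)\,dt\le\int_0^\delta\phi(t)\,dt-\int_1^{1+\delta}\phi(t)\,dt\le\delta(\lambda n+1).\qquad\square$$

*Proof of Theorem 3.* If $N(\delta)=\infty$ for some $\delta$, then (2) gives $R_n=\Theta(n)$.

Suppose that $N$ is finite everywhere. Fix $\epsilon\in(0,1)$ and let $k=\lceil N(\epsilon)/\epsilon\rceil$. Draw $z_1,\dots,z_k$ independently and uniformly from $X$, without querying them. For $I\subseteq\{1,\dots,k\}$, let $B_I$ be the set of examples that $\epsilon$-beat $\{z_i:i\in I\}$. Let $\pi$ choose $X$ with probability $1/2$, and otherwise choose $B_I$ for a uniform $I$. Then $\ln(1/\pi(B_I))\le k+1$ for every $I$.

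The learner runs one pass with

$$\lambda=\frac{k+1}{\epsilon n},\qquad\delta=\frac{\epsilon}{\lambda n+1},$$

and then queries everything else. Note that $\delta\le\epsilon$ and that $\delta$ does not depend on $n$.

For the analysis, take $B^*=B_I$ with $I=\{i:g(z_i)<t-\epsilon\}$. The true score witnesses $B^*\supseteq X_t$. Lemma 8, with $Z=X\setminus X_{t-\epsilon}$ and a further uniform example $z_0$, gives

$$\mathbb E|B^*\setminus X_{t-\epsilon}|\le\frac{nN(\epsilon)}{k+1}\le\epsilon n.$$

By (1), $\int_0^1\mathbb E|B^*\setminus X_{t+\delta}|\,dt\le3\epsilon n$.

The prior does not depend on $t$, so we may apply Lemma 11 conditionally on $z_1,\dots,z_k$. The pass has average cost at most $2N(\delta)L+4\epsilon n$ and average failure probability at most $\epsilon$. A failure costs at most $n$ further queries. Therefore $R_n\le2N(\delta)L+5\epsilon n$. As $\epsilon$ is arbitrary, $R_n=o(n)$.

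Finally, suppose that $R_n\le Cn^{1-\kappa}$. Applying (2) with any $2\le n\le N(\delta)$ gives $\delta n/4\le Cn^{1-\kappa}$, so $N(\delta)=O(\delta^{-1/\kappa})$. The converse is the first bound of Theorem 4, proved next. □

## 3 MULTI-PASS LEARNER

A single pass pays up to $n$ whenever it fails. To reach the optimal exponents, we run passes with doubling budgets. For a prior $\pi$ and a width $\ell\in[1/n,1]$, define the *description length*

$$\Lambda_g(t)=\min\Big\{\ln\frac1{\pi(B)}:\ X_t\subseteq B\subseteq X_{t-\ell}\Big\}.$$

We write $\|\cdot\|_b$ for the norm of $L^b[0,1]$.

---

**Algorithm 3** Multi-Pass Learner

**Input** Data set $X$, prior $\pi$, width $\ell$, and numbers $q>0$, $K\ge1$, $b\in[1,\infty]$.

1. Set $V\leftarrow n\ell$.
2. For each $M\in\{V,2V,4V,\dots\}$ with $M\le n$, run Algorithm 2 from scratch, with fresh coins and parameters
$$\delta_M=M^{-1/q},\qquad\lambda_M=\frac KM\Big(\frac MV\Big)^{1/b}.$$
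3. Query all remaining examples.

---

**Lemma 12.** *Suppose that $N(\delta)=O(\delta^{-q})$, that $\|\Lambda_g\|_b=\tilde O(K)$, and that*

$$K(M/V)^{1/b}\le\ell M^{1/q}\qquad\text{for all }M\in[V,n].\tag{3}$$

*Then Algorithm 3 has average cost $\tilde O(n\ell)$.*

*Proof.* Condition (3) says that $\delta_M\lambda_MM\le\ell$. Since $\lambda_MM\ge1$, we have $\delta_M\le\ell$ and $\lambda_Mn\ge1$. By Lemma 11(2), the failure probability $f_M$ of pass $M$ satisfies

$$\int_0^1f_M(t)\,dt\le2\delta_M\lambda_Mn\le\frac{2V}M.\tag{4}$$

Let $\rho_M(t)$ be the probability that all passes before pass $M$ fail. Then $\int_0^1\rho_M\le4V/M$. This is trivial for $M=V$, and otherwise follows from $\rho_M\le f_{M/2}$.

Pass $M$ adds to the excess cost only if all earlier passes fail. We charge it also for repeated queries, so that for fixed $t$ its charge is independent of the earlier passes. By Lemma 11(1), its contribution is at most

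$$\int_0^1\rho_M(t)\Big(O(ML)+|X_{t-\ell}\setminus X_{t+\ell}|+\frac{\Lambda_g(t)}{\lambda_M}\Big)dt.$$

The first term contributes $O(VL)$. The second contributes at most $2V$, by (1). Since $\rho_M\le1$, Hölder's inequality bounds the third by

$$\frac{\|\Lambda_g\|_b}{\lambda_M}\Big(\frac{4V}M\Big)^{1-1/b}\le\frac{4V\|\Lambda_g\|_b}K=\tilde O(V).$$

There are at most $L$ passes. The last has $M>n/2$, so by (4) Step 3 contributes at most $4V$. □

*Proof of the upper bounds in Theorem 4.* For the first bound, set $p=q$. In both cases, let

$$\ell=n^{-1/(pq+q+1)},\qquad K=\ell^{-p},\qquad b=\infty.$$

Then $V=\ell^{-q(p+1)}$ and $K=\ell V^{1/q}$, so (3) holds. It remains to find a family $\mathcal B$ with $\ln|\mathcal B|=\tilde O(K)$ that contains a set between $X_t$ and $X_{t-\ell}$ for every $g$ and every $t\in[0,1]$. We then let $\pi$ put half of its mass on $X$ and spread the rest uniformly over $\mathcal B$, and apply Lemma 12.

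For the first bound, let $B_T$ be the set of examples that $\ell$-beat $T$, and let

$$\mathcal B=\{B_T:\ T\subseteq X,\ |T|\le2N(\ell)L\}.$$

Then $\ln|\mathcal B|=O(\ell^{-q}L^2)$. Given $g$ and $t$, imagine running Algorithm 1 with precision $\ell$ at threshold $t-\ell$. By Lemma 10, in some outcome the set $T$ of all queried negatives has size at most $2N(\ell)L$. Every example of $X_t$ $\ell$-beats $T$. Every example outside $X_{t-\ell}$ either belongs to $T$ or fails to $\ell$-beat a subset of $T$. Thus $X_t\subseteq B_T\subseteq X_{t-\ell}$.

For the second bound, let $\mathcal B$ consist of the sets $\{x\in X:\hat g(x)\ge s\}$, where $\hat g$ ranges over a smallest $\ell/4$-cover of $\mathcal G$ and $s$ over the multiples of $\ell/2$ in $[-1,1]$. The required set is obtained by taking $\hat g$ within $\ell/4$ of $g$ and $s\in(t-3\ell/4,t-\ell/4]$. □

## 4 SMOOTH SCORES

We first bound the needle number of $\mathcal G_\beta$.

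**Lemma 13.** *The class $\mathcal G_\beta$ has $N(\delta)=O(\delta^{-D/s})$, where $s=\min\{\beta,2\}$.*

*Proof.* Let $S$ be a $\delta$-needle set with witnesses $g_x$, where $\delta\le1$. If $\beta\le1$, the points of $S$ are $\delta^{1/\beta}$-separated, which proves the claim.

Otherwise, let $v_x=\nabla g_x(x)$. By Taylor's theorem there is a constant $C\ge1$ such that, for distinct $x,y\in S$,

$$\delta\le g_x(x)-g_x(y)\le\langle v_x,x-y\rangle+C|x-y|^s.$$

Define $r\le1$ by $2Cr^s=\delta$, and put $\mu=\delta/r^2=2Cr^{s-2}\ge1$. Add the inequality above to its version with $x$ and $y$ exchanged, and use $u^s\le r^s+r^{s-2}u^2$ for $u\ge0$. This gives

$$\delta\le\langle v_x-v_y,x-y\rangle+\mu|x-y|^2.$$

The points $z_x=x+v_x/(2\mu)$ therefore satisfy $|z_x-z_y|^2\ge\delta/\mu=r^2$. They lie in a ball of constant radius, so $|S|=O(r^{-D})$. □

To improve on Theorem 4, we show that a typical level set has a much shorter description than the whole score.

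**Lemma 14.** *Let $0<\beta\le2$, $q=D/\beta$, $b=\max\{1,\beta\}$ and $\ell\in[1/n,1]$. For every $X$ there is a prior with $\|\Lambda_g\|_b=\tilde O(1+\ell^{1/b-q})$ for all $g\in\mathcal G_\beta$.*

*Proof.* Divide $[0,1]^D$ into $m=r^{-D}$ closed dyadic cells of side $r$, and assign each example to one cell containing it. Choose $r$ with $r^\beta=\Theta(\ell)$, small enough that on each cell every $g\in\mathcal G_\beta$ is within $\ell/4$ of its Taylor polynomial of degree $\lceil\beta\rceil-1\le1$ at the center. Then $m=\Theta(\ell^{-q})$. Call a cell $Q$ *active* at $t$ if $\min_Qg<t\le\max_Qg$, and let $a(t)$ count the active cells.

*The prior.* On each active cell, shifting and rounding the Taylor polynomial gives an affine function $h$ with

$$g-t\le h\le g-t+\ell,$$

taken from a fixed list of $(2/\ell)^{O(1)}$ functions. Put in $B$ the examples of this cell with $h\ge0$. An inactive cell lies entirely in $\{g\ge t\}$ or entirely outside it, and we put its examples in $B$ in the first case. Then $X_t\subseteq B\subseteq X_{t-\ell}$.

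Order the cells along a path in which consecutive cells share a face. Consecutive inactive cells have the same type. So $B$ is described by the positions of the active cells, their affine functions, and $a(t)+1$ bits. Let $\pi$ choose $X$ with probability $1/2$. Otherwise it chooses $a$ uniformly from $\{0,\dots,m\}$, and then a uniform description with $a$ active cells. This gives $\Lambda_g(t)=O((1+a(t))L)$. It remains to prove that $\|a\|_b=\tilde O(m\ell^{1/b})$.

*The case $\beta\le1$.* The integral of $a$ is the sum of the oscillations of $g$ on the cells, which is $O(m\ell)$.

*The case $1<\beta\le2$.* Fix a dyadic $R\in[r,1]$, and group the cells into blocks of side $R$. Within a block, each first partial derivative varies by at most $C_0R^{\beta-1}$, for a constant $C_0$. Let $G$ be the maximum of $|\partial_ig|$ over the block and over $i$. Call the block *steep* if $G>2C_0R^{\beta-1}$.

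In a steep block, some $\partial_ig$ has constant sign and magnitude at least $G/2$ throughout. Along a column of cells in direction $i$, the values at the centers thus move monotonically, in steps of at least $Gr/2$. The value at the center of an active cell is within $DGr$ of $t$. Hence each column has at most $4D+1$ active cells, and all steep blocks together have at most $(4D+1)mr/R$.

In the other blocks, each cell has oscillation $O(rR^{\beta-1})$. The number of active cells in these blocks therefore has integral $O(mrR^{\beta-1})$. By Markov's inequality, it exceeds $mr/R$ on a set of thresholds of measure $O(R^\beta)$. We conclude that

$$\big|\{t:\ a(t)>(4D+2)\,mr/R\}\big|=O(R^\beta).$$

Since $a\le m$, summing over the $O(L)$ dyadic values of $R$ gives $\int_0^1a^\beta=O((mr)^\beta L)$. As $r=\Theta(\ell^{1/\beta})$, the claim follows. □

*Proof of the upper bounds in Theorem 5.* For part (1), let $q=D/\beta$ and $b=\max\{1,\beta\}$. The condition $D\ge\beta^2$ gives $q\ge b$. Set

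$$\ell=n^{-1/(q^2+q)},\qquad K=\ell^{1/b-q}\ge1.$$

At $M=n$, both sides of (3) equal $\ell^{-q}$. Since $1/b\ge1/q$, condition (3) also holds for smaller $M$. Lemmas 12, 13 and 14 give the cost $\tilde O(n\ell)$, and $1/(q^2+q)=\beta^2/(D(D+\beta))$.

For part (2), apply Theorem 4 with $q=D/2$, from Lemma 13, and $p=D/\beta$, from [13]. □

## 5 TERMINATION CONDITION

As in [2, 11], Definition 1 stops counting at the last positive, a moment that the learner may be unable to recognize. A single pass stops on its own, which gives the following guarantee.

**Theorem 15.** *Under either hypothesis of Theorem 4, let $V=n^{1-1/(pq+q+1)}$, with $p=q$ in the first case. For every $\eta\in(0,1)$ there is a learner that decides when to stop and, for a uniform threshold, has queried every positive with probability at least $1-\eta$. Its whole run queries $\tilde O(V\eta^{-q/(q+1)})$ negatives in expectation.*

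*Proof.* Let $M=V(2/\eta)^{q/(q+1)}$. If $M>n$, query everything. Otherwise run one pass with $\delta_M$, $\lambda_M$ and $\pi$ as in the proof of Theorem 4. Since $K=\ell V^{1/q}$, the failure probability is at most

$$2\delta_M\lambda_Mn=2(V/M)^{1+1/q}=\eta.$$

By Lemma 11(1) and inequality (1), the expected number of negative queries is at most $O(ML)+2V+\tilde O(K)/\lambda_M=\tilde O(M)$. □

## 6 LOWER BOUNDS

Inequality (2) hides one positive, which is hard to find only over a short range of thresholds. We now hide many positives at staggered heights, so that each becomes hard to find as soon as the previous one has passed.

Fix $0<\beta\le2$ and let $\psi(x)=(\max\{0,1-|x|^\beta\})^2$. A *bump* with center $y$, radius $r\le1$ and height $a\ge0$ is the function $a\psi((x-y)/r)$. The function $\psi$ is $\beta$-Hölder if $\beta\le1$, and has a $(\beta-1)$-Hölder gradient otherwise. By scaling, there is a constant $c_0\in(0,1)$ such that every sum of bumps with disjoint supports, radius $r$ and heights at most $c_0r^\beta$ lies in $\mathcal G_\beta$.

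**Lemma 16.** *Let $w\ge4$ and $k\ge4w$ be powers of two, and let $m=w^D$. Let $Y$ be the set of centers of the $k^D$ dyadic cubes of side $1/k$ in $[0,1]^D$. Suppose that*

$$0<r\le\min\Big\{\frac1{4w},\frac{m^{1/\beta}}k\Big\},\qquad\ell=c_0r^\beta.$$

*There is a random sum $u$ of $m$ disjoint bumps, with radius $r$ and heights at most $\ell$, that has the following property. For every $t\in(3\ell/4,\ell]$, every learner has expected excess cost $\Omega(k^D)$ on $Y$ with score $u$, even if it is told $t$.*

*Proof.* Divide the cube into $m$ blocks of side $1/w$. The *core* of a block is the concentric cube of half the side. It contains $(k/(2w))^D$ points of $Y$. Number the blocks in a uniformly random order. In block $j$, independently choose a uniform core point $y_j\in Y$, and place there a bump of radius $r$ and height

$$a_j=\frac{\ell(m+j)}{2m}.$$

Each bump stays in the interior of its block.

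Every $t\in(3\ell/4,\ell]$ lies in $(a_{j-1},a_j]$ for some $j>m/2$. Blocks $1,\dots,j-1$ then contain no positives, and $y_j$ is positive. Any other point $x\in Y$ of block $j$ has $|x-y_j|^\beta/r^\beta\ge(kr)^{-\beta}\ge1/m$. Hence

$$u(x)\le a_j\Big(1-\frac1m\Big)\le a_j-\frac\ell{2m}=a_{j-1}<t.$$

Condition on the bumps numbered above $j$. The only unknown is now the location of $y_j$, which is uniform among at least $k^D/2^{D+1}\ge4$ core points. Lemma 9 completes the proof. □

*Proof of the lower bounds in Theorem 5.* Let $n$ be large, and let $k$ be the largest power of two with $k^D\le n$.

For part (1), put $q=D/\beta$. Let $w$ be the smallest power of two with $w^{q+1}\ge k$, and let $r=1/(4w)$. Lemma 16 applies, with $\ell=\Theta(w^{-\beta})=\Theta(n^{-1/(q^2+q)})$. Integrating over $t\in(3\ell/4,\ell]$ gives $R_n=\Omega(n\ell)$.

For part (2), there is a constant $c>0$ such that all the scores $1/2-c|x-y|^2$ with $y\in[0,1]^D$ belong to $\mathcal G_\beta$, after a smooth cutoff outside the cube. They make the grid $Y$ a $ck^{-2}$-needle set. Now (2) gives $R_n=\Omega(n^{1-2/D})$. □

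Both bounds hold on a regular grid, so irregular density is not the source of the difficulty. For Theorem 4, we add one feature that makes the same hidden bumps reappear at many levels.

*Proof of the lower bound in Theorem 4.* Use bumps with $D=1$ and $\beta=1/q\le1$. Let $\mathcal G$ consist of the scores

$$g(x,z)=\frac{z+u(x)}2,\qquad(x,z)\in[0,1]^2,$$

where, for some $r\in(0,1]$, the function $u$ is a sum of at most $4r^{-p/q}$ disjoint bumps with centers in $[0,1]$, radius $r$ and heights at most $\ell=c_0r^{1/q}$.

*The hypotheses hold.* Take two points $(x,z)$ and $(x',z')$ of a $\delta$-needle set, with $z\le z'$. The witness of the first point gives $2\delta\le u(x)-u(x')\le|x-x'|^{1/q}$. Hence $N(\delta)=O(\delta^{-q})$.

A score with $\ell\le\epsilon$ is within $\epsilon$ of $z/2$. Any other score has $r\ge\epsilon^q$ and $O(\epsilon^{-p})$ bumps, and it suffices to round their parameters to a precision polynomial in $\epsilon$. Hence $H(\epsilon)=O(\epsilon^{-p}\log(2/\epsilon))$.

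*The data set.* Let $r\le1/16$. Let $w$ be the largest power of two not exceeding $\min\{4r^{-p/q},1/(4r)\}$, and let $k$ be the largest power of two not exceeding $w^q/r$. These values satisfy the conditions of Lemma 16. Since $p\le q$, we have $w=\Theta(\ell^{-p})$ and $k=\Theta(\ell^{-q(p+1)})$. With $J=\lfloor1/\ell\rfloor$, take

$$X=Y\times\{0,\ell,\dots,(J-1)\ell\}.$$

Then $|X|=\Theta(\ell^{-(pq+q+1)})$. For large $n$, choose $r$ so that $|X|\le n$ and $|X|=\Theta(n)$.

*The cost.* Draw $u$ as in Lemma 16. Suppose that $2t-i\ell\in(3\ell/4,\ell]$ for some integer $0\le i<J$. All rows with $z>i\ell$ are positive, and all rows with $z<i\ell$ are negative, whatever $u$ is. The row $z=i\ell$ is the instance of Lemma 16, so the expected cost is $\Omega(k)$. These thresholds have total measure $J\ell/8\ge1/16$. Therefore

$$R_n=\Omega(k)=\Omega\Big(n^{1-\frac1{pq+q+1}}\Big).\qquad\square$$

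## 7 CONCLUSION

Once the cost is averaged over the threshold, active covering needs no assumption on the density, on the thickness of the positive support, or on its boundary. The only obstacle to sublinear cost is the existence of arbitrarily large needle sets at a fixed scale. We determined the optimal worst-case exponent in terms of the growth of these sets, and the exact exponent for Hölder scores with $\beta\le2$ and $D\ge\beta^2$.

The exact Hölder exponent remains open for $\beta>2$ and for $D<\beta^2$. We also do not know whether the rates of Theorem 4 persist when negative labels occur inside the positive region, or for which classes Algorithm 2 can be implemented efficiently.

## A PROOF OF COROLLARY 6

As usual for i.i.d. statements, we assume that the scores and learners are measurable.

*Proof.* For each $j\ge0$, take a learner whose average cost is at most $R_{2^j}+1$ on every data set of size $2^j$. Let $c_j(t)$ be its expected cost on $2^j$ i.i.d. examples. By Tonelli's theorem, the function

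$$S(t)=\sum_{j\ge0}\frac{c_j(t)}{(j+1)^2(R_{2^j}+1)}$$

is integrable on $[0,1]$. So it is finite for almost every $t$.

Split the $n$ examples by index into at most $L$ groups whose sizes are distinct powers of two. Run the corresponding learners in turn, moving to the next learner after each negative answer or when a group is exhausted. If their individual costs are $C_j$, all positives are found within $1+\max_jC_j$ cycles. The expected cost is therefore at most

$$L\Big(1+\sum_{2^j\le n}c_j(t)\Big)\le L+L^3S(t)(R_n+1).\qquad\square$$

## B AN EFFICIENT LEARNER FOR LIPSCHITZ SCORES

Here the two labels may overlap, as in [2, 11]. Each example is independently *marked* with probability at least a constant $C_+>0$, independently of $t$. It is positive if it is marked and lies in $X_t$. We count the queries outside $X_t$ that precede the last positive query. This number bounds the excess over a learner that queries exactly $X_t$.

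---

**Algorithm 4** Probe and Fill

**Input** Data set $X\subseteq[0,1]^D$.

1. Partition the cube into dyadic cells of side $r=2^{-j_0}$, where $j_0=\lfloor\log_2n/(D(D+1))\rfloor$.
2. For each integer $j_0\le j\le\log_2n$ and each dyadic cube of side $2^{-j}$, list the examples of the cube in any order. Give the $i$-th a ticket of value $i^22^{jD}$.
3. Query the examples in increasing order of their smallest ticket. Whenever a positive appears, query its entire cell before continuing.

---

**Theorem 17.** *Let $D\ge2$ and $g\in\mathcal G_1$. On every data set, Algorithm 4 runs in time $\tilde O(n)$ and has average cost $O(C_+^{-2}\,n^{1-1/(D(D+1))})$. In particular, $R_n(\mathcal G_1)=\Theta(n^{1-1/(D(D+1))})$.*

*Proof.* The running time is that of sorting the examples $O(L)$ times. The examples of a filled cell lie in $X_{t-r\sqrt D}$, so filling has average cost $O(nr)$ by (1).

It remains to count the queries made in ticket order. The number of tickets of value at most $\tau$ is at most

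$$\sum_{j:\,2^{jD}\le\tau}2^{jD}\sqrt{\tau2^{-jD}}=O(\tau).$$

We bound the number of these queries needed to reach a positive in each cell, and sum over the cells.

Fix a cell and sort its examples by decreasing score. If none is marked, the cell contributes nothing. Otherwise let $x$ be the first marked example, and let $s$ be its rank. The cell contains a positive exactly when $\Delta=g(x)-t\ge0$.

For $\Delta\in(0,1]$, let $j\ge j_0$ be the smallest integer with $2^{-j}\sqrt D\le\Delta$. Then $2^{jD}=O(r^{-D}+\Delta^{-D})$. The dyadic cube of side $2^{-j}$ containing $x$ lies in the cell and in $\{g\ge t\}$. If $j\le\log_2n$, let $i$ be the position of the first marked example in the list of this cube. That example is positive, so the cell is reached within

$$O(i^2)\cdot\min\{n,\ r^{-D}+\Delta^{-D}\}$$

queries in ticket order. If $j>\log_2n$, the same bound holds trivially with $i=1$.

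Fix $\Delta$. Conditioning on $x$ fixes $s-1$ examples as unmarked and $x$ as marked, and leaves all other marks independent. So $i$ is stochastically dominated by $s$ plus an independent geometric variable with parameter $C_+$. The rank $s$ has a geometric tail too. Hence $\mathbb E[i^2]=O(C_+^{-2})$, where we set $i=0$ if the cell has no mark.

Change variables from $t$ to $\Delta$ for each outcome of the marks, and exchange the integral with the expectation. Since $D\ge2$ and $r^{-D}\le n^{1/(D+1)}$, the cell contributes at most

$$O(C_+^{-2})\int_0^1\min\{n,\ r^{-D}+\Delta^{-D}\}\,d\Delta=O\big(C_+^{-2}\,n^{1-1/D}\big).$$

There are $r^{-D}$ cells, and $r^{-D}n^{1-1/D}=\Theta(nr)$. This proves the upper bound. Taking $C_+=1$ and using the lower bound of Section 6 gives the last claim. □
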